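# Nearly Tight Query Lower Bounds for Covering a Few Submodular Constraints

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the problem of finding a cheapest subset $S$ of an $n$-element ground set that satisfies $r$ monotone submodular constraints $f_i(S)\ge b_i$, given by value oracles. Bajpai, Chekuri and Kulkarni showed that, for fixed $\epsilon>0$, one can reach $(1-1/e-\epsilon)b_i$ in every constraint at expected cost $(1+\epsilon)\mathsf{OPT}$ in time $n^{O(r\log r)}$. We prove that this exponent is nearly optimal for all small $\epsilon$. Even with unit costs, a randomized algorithm that reaches $0.632\,b_i$ in every constraint at cost $1.31\,\mathsf{OPT}$ needs $n^{r^{1-o(1)}}$ queries, for $n$ large in terms of $r$. No complexity assumption is used.

For unit costs and any fixed coverage fraction in $[0.632,\,1-1/e)$, we identify two further regimes. The optimal query exponent is $\Theta(\log r)$ for every fixed cost factor in $[1.96,2)$, and it is $O(1)$ at cost factor $2$. Thus $2$ is the smallest cost factor at which the exponent can be made independent of $r$.

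## 1 Introduction

Many covering problems ask for a cheap set on which a monotone submodular function reaches a target. With one such constraint the problem is well understood. Greedy algorithms meet the target at a logarithmic loss in cost [15], or reach a $(1-1/e)$ fraction of it with no loss, and neither bound can be improved [8, 11]. Applications with fairness or outlier requirements impose one constraint per group. When the number $r$ of constraints is part of the input, Chekuri et al. [4] reach a $(1-1/e-\epsilon)$ fraction of every target at expected cost $O(\epsilon^{-1}\log r)\,\mathsf{OPT}$.

Bajpai, Chekuri and Kulkarni [1, Theorem 1.1] reduced this cost to $(1+\epsilon)\mathsf{OPT}$ for constant $r$. Their algorithm begins by enumerating the most expensive elements of an optimal solution. For fixed $\epsilon$ there are $O(r\log r)$ of these, so the running time is $n^{O(r\log r)}$. The earlier algorithms for multi-objective submodular maximization with an arbitrary budget [6, 13] also have $r$ in the exponent.

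The known lower bounds do not explain this dependence. The oracle bound of [11] applies only above $1-1/e$. Reductions from Set Cover that use one constraint per point produce instances solvable in time $2^{O(r)}\mathrm{poly}(n)$. So one could hope for the guarantee of [1] in time $g(r)\,\mathrm{poly}(n)$, or at least $g(r)\,n^{O(\sqrt r)}$. We show that both are impossible.

**Multiple Submodular Covering (MSC).** The input consists of monotone submodular functions $f_1,\dots,f_r$ on a ground set $N$ of size $n$, given by value oracles, and requirements $b_1,\dots,b_r$. We use *unit costs* throughout, so our lower bounds also apply to general costs. Let $\mathsf{OPT}$ be the least size of a set that meets all requirements.

A *$(\rho,\theta)$-algorithm*, where $\rho\ge1$ and $\theta\le1$, returns on every feasible instance, with probability at least $1/5$, a set $S$ with
$$|S|\le\rho\,\mathsf{OPT}\qquad\text{and}\qquad f_i(S)\ge\theta b_i\quad\text{for all } i\in[r].$$
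The *query exponent* $\chi_{\rho,\theta}(r)$ is the infimum of all $c$ such that some $(\rho,\theta)$-algorithm makes $O(n^c)$ queries on instances with $r$ constraints. The hidden constant may depend arbitrarily on $r$, and computation between queries is free.

Our main result is the following. For comparison, $1-1/e=0.63212\ldots$

**Theorem 1.1.** *If $\rho\le1.31$ and $\theta\ge0.632$, then for all sufficiently large $r$,*
$$\chi_{\rho,\theta}(r)\ \ge\ r\cdot2^{-O(\sqrt{\log r\log\log r})}.$$
*This holds even if all but one of the functions are known to the algorithm in advance.*

**Larger cost factors.** The exponent remains unbounded at every cost factor below two.

**Theorem 1.2.** *For every $\rho<2$ there is $c_\rho>0$ such that $\chi_{\rho,\theta}(r)\ge c_\rho\log r$ for all $\theta\ge0.632$ and all sufficiently large $r$.*

Both the threshold $2$ and the rate $\log r$ in Theorem 1.2 are best possible.

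**Theorem 1.3.** *Fix $\theta<1-1/e$. For unit costs there are a function $g$ and*

1. *a $(2,\theta)$-algorithm that runs in time $g(r)\,n^{O(1)}$;*
2. *a $(1.96,\theta)$-algorithm that makes $g(r)\,n^{O(\log 2r)}$ queries.*

The second part bounds only the number of queries, not the running time.

**Implications.** Consider any algorithm with the guarantee of [1, Theorem 1.1] for some $\epsilon\le10^{-4}$. By Markov's inequality it is a $(1.31,0.632)$-algorithm. Hence the exponent $O(r\log r)$ of [1] cannot be lowered to $r^{1-c}$ for any $c>0$. This remains true if the cost may exceed the optimum by 31 percent.

For unit costs and fixed $\theta\in[0.632,1-1/e)$ we obtain three regimes.

| Cost factor $\rho$ | Query exponent | Lower bound | Upper bound |
|---|---|---|---|
| $1\le\rho\le1.31$ | $r^{1\pm o(1)}$ | Theorem 1.1 | [13]; also [1] for $\rho>1$ |
| $1.96\le\rho<2$ | $\Theta(\log r)$ | Theorem 1.2 | Theorem 1.3 |
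| $\rho\ge2$ | $O(1)$ | | Theorem 1.3 |

We do not determine the exponent for $1.31<\rho<1.96$. We make no claim about the results of [1] on coverage $1-e^{-\alpha}$ with $\alpha\ge2$, or on explicit coverage functions. Our constants are large and have not been optimized.

**Summary of Technical Contributions.** The usual way to prove an oracle lower bound is to hide an optimal set among look-alike elements [11, 14]. With one function this cannot push the ratio below $1-1/e$, because greedily chosen look-alikes achieve that much. We use the other $r-1$ constraints to force the algorithm to choose elements that are *consistent* with one another. The last constraint makes every large consistent set nearly worthless, except for the hidden optimum.

There are two main ingredients. The Order Lemma (Lemma 3.1) gives a submodular function that equals $1$ when its inputs carry the same value, and is below $0.632$ when their values increase. It uses only comparisons. So the number of constraints needed to test consistency does not depend on the number of possible values, and $n$ can grow while $r$ stays fixed. The second ingredient (Lemma 4.2) is a submodular function that discounts consistent sets, and from which one solution can be exempted almost undetectably.

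Several ideas come from earlier work. The Order Lemma is a signed perturbation of the partition systems in Feige's reduction [8]. The encoding by polynomials on lines comes from low-degree testing [12], and the use of few directions from [3]. Hiding information in which sets of a family have low rank is in the spirit of Balcan and Harvey [2]. Our algorithms adapt the locally greedy analysis of Fisher, Nemhauser and Wolsey [9]. They also use the fact, observed by Udwani [13], that no enumeration is needed when $\mathsf{OPT}$ is much larger than $r$.

**Other Related Work.** Unit-cost MSC is closely tied to maximizing $\min_i f_i(S)$ subject to $|S|\le k$. Krause et al. [10] showed that this problem is inapproximable when $r$ is part of the input, unless $\mathsf P=\mathsf{NP}$. For fixed $r$, Chekuri, Vondrák and Zenklusen [6] gave a $(1-1/e-\epsilon)$-approximation. Udwani [13] gave a deterministic one with running time $kn^{r/\epsilon^4}$. Conditional lower bounds on the exponent are known for multidimensional knapsack [7], where the constraints must hold exactly. We know of no published lower bound on the exponent for MSC with fixed $r$ and coverage below $1-1/e$.

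**Organization:** Section 2 collects notation and known results. Section 3 proves the Order Lemma and outlines the construction. Section 4 proves Theorems 1.1 and 1.2. Section 5 proves Theorem 1.3.

## 2 Notation and Preliminaries

### 2.1 Submodularity

All functions in an MSC instance are normalized, so $f(\emptyset)=0$. We write $A+u$ for $A\cup\{u\}$ and $f(B\mid A)$ for $f(A\cup B)-f(A)$. A function is monotone and submodular if and only if, for every $A$ and all distinct $u,u'\notin A$,
$$f(A+u)\ge f(A),\qquad f(A+u)+f(A+u')\ge f(A)+f(A+u+u').\tag{1}$$

If $f$ is monotone and submodular, then so is $\min\{b,f\}$. The same holds for $S\mapsto f(\pi(S))$, where $\pi(S)$ is the image of $S$ under a partial map $\pi$ between ground sets. This is because $\pi(S\cup S')=\pi(S)\cup\pi(S')$ and $\pi(S\cap S')\subseteq\pi(S)\cap\pi(S')$.

### 2.2 Multilinear Extensions and Rounding

The following two results are used only in Section 5, and we state them for unit costs. The multilinear extension $F_i(x)$ is the expected value of $f_i$ on a random set that contains each $u$ independently with probability $x_u$.

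**Theorem 2.1** ([5, 6]; see also [4]). *For fixed $\epsilon>0$ there is a randomized algorithm, polynomial in $n$ and $r$, with the following guarantee. Given $C\ge\mathsf{OPT}$, with high probability it finds $x\in[0,1]^N$ with $\sum_u x_u\le C$ and $F_i(x)\ge(1-1/e-\epsilon)b_i$ for all $i$.*

**Lemma 2.2** (Rounding Lemma [1, Lemma 3.1]). *Fix $\epsilon\in(0,1)$ and let $M=r\lceil2\epsilon^{-2}\ln(r/\epsilon)\ln(1/\epsilon)\rceil$. Given $x\in[0,1]^N$ and numbers $b_i'\le F_i(x)$, one can sample in polynomial time a set $S$ with $\mathbb E|S|\le\sum_u x_u+M$. For each $i$, it satisfies $f_i(S)\ge(1-\epsilon)b_i'$ with probability at least $1-\epsilon/r$.*

## 3 High-Level Framework and Order Lemma

### 3.1 Order Lemma

Throughout, $K=10001$.

**Lemma 3.1** (Order Lemma). *For every finite linearly ordered set $\Sigma$ there is a normalized monotone submodular function $\Gamma:2^{[K]\times\Sigma}\to[0,1]$ such that*

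1. *$\Gamma([K]\times\{a\})=1$ for every $a\in\Sigma$, and*
2. *$\Gamma(\{(1,a_1),\dots,(K,a_K)\})<0.632$ whenever $a_1<\dots<a_K$.*

Let $J=(K-1)/2$. For $s,t\in[K]$, put $w(s,t)=1$ if $(t-s)\bmod K\in\{1,\dots,J\}$. Put $w(s,s)=0$, and $w(s,t)=-1$ in all other cases. Every row and every column of $w$ sums to zero. Grouping the pairs $s<t$ at distances $j$ and $K-j$ gives
$$\sum_{s<t}w(s,t)=\sum_{j=1}^J(K-2j)=\frac{(K-1)^2}{4}.\tag{2}$$

Let $(X_a)_{a\in\Sigma}$ be independent and uniform in $[K]$. Say that $X$ *avoids* $A\subseteq[K]\times\Sigma$ if $(X_a,a)\notin A$ for all $a$. Define
$$\Delta=1+\frac1{162}\sum_{a<a'}w(X_a,X_{a'}),\qquad U(A)=\mathbb E\big[\Delta\cdot\mathbf 1\{X\text{ avoids }A\}\big].$$
Note that $U(\emptyset)=1$. The variable $\Delta$ can be negative, but it behaves like a density on the events we need.

**Claim 3.2.** *Let $|A|\le8K$. Let $\mathcal E$ be the event that $X$ avoids $A$ and takes prescribed values in at most two given coordinates. Then $0\le\mathbb E[\Delta\mathbf 1_{\mathcal E}]\le2\Pr[\mathcal E]$.*

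*Proof.* We may assume that $\mathcal E$ is nonempty. It has the form $\{X_a\in Y_a\text{ for all }a\}$, so
$$\mathbb E[\Delta\mathbf 1_{\mathcal E}]=\Pr[\mathcal E]\Big(1+\frac1{162}\sum_{a<a'}\bar w(Y_a,Y_{a'})\Big),\tag{3}$$
where $\bar w(Y,Y')$ is the average of $w$ over $Y\times Y'$.

Replacing $Y$ or $Y'$ by its complement only changes the sign of the sum of $w$ over $Y\times Y'$. Hence $|\bar w(Y,Y')|\le\nu(Y)\nu(Y')$, where
$$\nu(Y)=\frac{\min\{|Y|,K-|Y|\}}{|Y|}\le\min\Big\{1,\frac{2(K-|Y|)}K\Big\}.$$
The prescribed coordinates contribute at most $2$ to $\sum_a\nu(Y_a)$. The others contribute at most $2|A|/K\le16$. So the sum in (3) has absolute value at most $18^2/2=162$. ∎

*Proof of the Order Lemma.* Let $V(A)=1-U(A)+10^{-4}|A|/K$. Define $\Gamma(A)=\min\{1,V(A)\}$ if $|A|\le8K$, and $\Gamma(A)=1$ otherwise. Then $\Gamma(\emptyset)=0$.

Let $|A|\le8K$, and let $u=(t,a)$ and $u'=(t',a')$ be distinct elements outside $A$. By inclusion–exclusion,
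$$U(A)-U(A+u)=\mathbb E\big[\Delta\mathbf 1\{X\text{ avoids }A,\ X_a=t\}\big],$$
$$U(A)-U(A+u)-U(A+u')+U(A+u+u')=\mathbb E\big[\Delta\mathbf 1\{X\text{ avoids }A,\ X_a=t,\ X_{a'}=t'\}\big].$$
Both quantities are nonnegative by Claim 3.2; the second is zero if $a=a'$. Thus $V$ satisfies (1) at every $A$ with $|A|\le8K$.

If $|A|=8K$, then $X$ avoids $A$ with probability at most $e^{-8}$. By Claim 3.2, $U(A)\le2e^{-8}<8\cdot10^{-4}$, so $V(A)\ge1$. Hence $V\ge1$ on sets of size $8K+1$ too, and $\Gamma=\min\{1,V\}$ on all sets of size at most $8K+1$.

We now check (1) for $\Gamma$. If $|A|<8K$, then $V$ is monotone and submodular on the four sets involved, and truncation preserves this. If $|A|\ge8K$, all four values equal $1$.

The set $[K]\times\{a\}$ cannot be avoided, so $U$ vanishes on it. This gives the first property.

For the second, let $A=\{(t,a_t):t\in[K]\}$ with $a_1<\dots<a_K$. In (3) we have $Y_{a_t}=[K]\setminus\{t\}$, and $Y_a=[K]$ for all other $a$. Pairs involving the other coordinates contribute zero, and $\bar w(Y_{a_s},Y_{a_t})=w(s,t)/(K-1)^2$. By (2),
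$$U(A)=\Big(1-\frac1K\Big)^K\Big(1+\frac1{648}\Big)\ge\frac1e\Big(1-\frac1K\Big)\Big(1+\frac1{648}\Big)>0.3684.$$
Therefore $\Gamma(A)<1-0.3684+10^{-4}<0.632$. ∎

### 3.2 Overview of the Construction

The hard instances are built in three stages.

- **Stage 1: Encoding a polynomial.** An element is a line in a finite vector space together with a low-degree polynomial on that line. Each multivariate polynomial $\sigma$ gives a set $O_\sigma$ with one element per line. The number of these sets is a large power of $n$.
- **Stage 2: Forcing consistency.** We place copies of $\Gamma$ at every point. Every $O_\sigma$ satisfies these constraints. In any acceptable solution, the elements that are alone on their lines take fewer than $K$ values at each point.
- **Stage 3: Hiding one polynomial.** A further constraint gives little credit to elements that use few point–value pairs in total. The set $O_\sigma$ of one secret polynomial is exempt. Only a query containing a constant fraction of $O_\sigma$ can notice the exemption.

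An algorithm that does not find $\sigma$ must therefore buy two or more elements on many lines.

## 4 Query Lower Bounds

### 4.1 Construction Preliminaries

Let $\tau\in(0,1/20]$, and let $h\ge2$ be an integer. Set
$$\Lambda=\frac\tau K,\qquad\delta=\frac\Lambda8,\qquad\eta=\frac{\Lambda\delta}2,\qquad\kappa=\frac{\tau\eta}4,\qquad D=\Big\lceil\frac{4h}\Lambda\Big\rceil.$$
Let $\ell\ge D$ be a power of two, and let $d=\lfloor\kappa\ell\rfloor$. Let $q$ be a power of $\ell$, so that $\mathbb F_\ell\subseteq\mathbb F_q$. We will let $q$ tend to infinity with all other parameters fixed.

The *points* are the $m=\ell^h$ vectors of $P=\mathbb F_\ell^h$. Fix $D$ distinct scalars $s\in\mathbb F_\ell$. Let $\mathcal L$ be the set of all affine lines whose direction is one of the vectors $v_s=(1,s,\dots,s^{h-1})$. Each line has $\ell$ points, and each point lies on $D$ lines. So there are $k=mD/\ell$ lines.

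We need the following standard sampling property.

**Claim 4.1.** *Suppose $Y\subseteq P$ has density $z$ in $P$ and density $z_L$ in each line $L$. Then $\sum_{L\in\mathcal L}z_L^2\le k(z^2+\Lambda z/4)$.*

*Proof.* Expand $\mathbf 1_Y$ in the characters $p\mapsto(-1)^{\mathrm{Tr}\langle y,p\rangle}$, for $y\in\mathbb F_\ell^h$, with coefficients $c_y$. Then $c_0=z$ and $\sum_y c_y^2=z$. Averaging along direction $v_s$ preserves a character if $\langle y,v_s\rangle=0$ and annihilates it otherwise. By Parseval's identity,
$$\frac1k\sum_L z_L^2=\sum_y c_y^2\,\Pr_s[\langle y,v_s\rangle=0].$$
For $y\ne0$, the expression $\langle y,v_s\rangle$ is a nonzero polynomial in $s$ of degree less than $h$. So the probability is at most $h/D\le\Lambda/4$. ∎

### 4.2 The Construction

**Stage 1: The ground set.** An element is a pair $u=(L,\pi)$. Here $L\in\mathcal L$, and $\pi:L\to\mathbb F_q$ is a polynomial over $\mathbb F_q$ of degree at most $d$ in the parameter of the line. Since $d<\ell$, there are $n=kq^{d+1}$ elements. The *graph* of $u$ is
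$$\mathrm{gr}(u)=\{(p,\pi(p)):p\in L\}\subseteq P\times\mathbb F_q.$$

Let $\mathcal P$ be the set of $h$-variate polynomials over $\mathbb F_q$ of total degree at most $d$. Then $|\mathcal P|=q^{\binom{d+h}h}$. For $\sigma\in\mathcal P$, let
$$O_\sigma=\{(L,\sigma|_L):L\in\mathcal L\},\qquad Z_\sigma=\{(p,\sigma(p)):p\in P\}.$$
If $u\in O_\sigma$, then $\mathrm{gr}(u)\subseteq Z_\sigma$. Otherwise $|\mathrm{gr}(u)\cap Z_\sigma|\le d$.

**Stage 2: Local constraints.** Order $\mathbb F_q$ arbitrarily, and take $\Gamma$ from the Order Lemma. For every point $p$ and every ordered tuple $(L_1,\dots,L_K)$ of distinct lines through $p$, impose
$$\Gamma\big(\{(t,\pi(p)):t\in[K],\ (L_t,\pi)\in S\}\big)\ge1.$$
These functions are monotone and submodular by Section 2.1. There are at most $mD^K$ of them, regardless of $q$. They do not depend on $\sigma$, and every $O_\sigma$ satisfies them.

**Stage 3: Hidden constraints.** For $W\subseteq P\times\mathbb F_q$, define
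$$\phi_u(W)=\min\Big\{1,\frac{2|\mathrm{gr}(u)\setminus W|}\ell\Big\},\qquad\Phi(S,W)=\frac{\Lambda k}m|W|+\tau|S|+\sum_{u\in S}\phi_u(W).$$
Thus $\Phi$ pays for each pair in $W$, and in return it discounts the elements whose graphs lie mostly in $W$.

Call $W$ *allowed* for $\sigma$ if $|W\cap Z_\sigma|\le\delta m$. Put
$$R_0(S)=\min\Big\{k,\ \min_W\Phi(S,W)\Big\},\qquad R_\sigma(S)=\min\Big\{k,\ \min_{W\text{ allowed}}\Phi(S,W)\Big\}.$$

Let $\mathcal T$ be a family of subsets of $\mathcal L$, each of size at least $\tau k$. We choose it later. Write $S[T]$ for the elements of $S$ whose lines belong to $T$. For each $T\in\mathcal T$, impose
$$R_\sigma(S[T])\ge|T|.$$

The local and hidden constraints together form the instance $\mathcal J_\sigma$. Replacing $R_\sigma$ by $R_0$ gives the *reference system* $\mathcal J_0$.

### 4.3 Analysis

Say that $S$ *exposes* $\sigma$ if $|S|\le k/\tau$ and $|S\cap O_\sigma|>\eta k$.

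**Lemma 4.2.** *For every $\sigma\in\mathcal P$:*

1. *$R_\sigma$ is normalized, monotone and submodular.*
2. *$R_\sigma(O_\sigma[T])\ge|T|$ whenever $|T|\ge\tau k$.*
3. *$R_\sigma(S)=R_0(S)$ unless $S$ exposes $\sigma$.*

*In particular, $\mathcal J_\sigma$ is a feasible MSC instance with $\mathsf{OPT}\le k$.*

The difficulty is that the union of two allowed sets need not be allowed. We show that such a union can be replaced by an allowed set without increasing $\Phi$.

First we bound the total discount on $O_\sigma$. Suppose $|W\cap Z_\sigma|=zm$, and let $Y=\{p:(p,\sigma(p))\in W\}$. The element $u\in O_\sigma$ on line $L$ has $\phi_u(W)=\min\{1,2-2z_L\}\ge1-z_L^2$. By Claim 4.1,
$$\sum_{u\in O_\sigma}\big(1-\phi_u(W)\big)\le k\big(z^2+\Lambda z/4\big).\tag{4}$$

**Claim 4.3.** *Let $|S|\le2k/\tau$ and $|W\cap Z_\sigma|=zm$ with $z>\delta$. If $z\le2\delta$, or if $|S\cap O_\sigma|\le\eta k$, then $\Phi(S,W\setminus Z_\sigma)\le\Phi(S,W)$.*

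*Proof.* Removing $Z_\sigma$ from $W$ lowers the first term of $\Phi$ by $\Lambda zk$.

For $u\notin O_\sigma$, it raises $\phi_u$ by at most $2d/\ell\le2\kappa$. The total increase over $S\setminus O_\sigma$ is at most $4\kappa k/\tau=\eta k\le\Lambda zk/2$.

The total increase over $S\cap O_\sigma$ is at most $\sum_{u\in S\cap O_\sigma}(1-\phi_u(W))$. If $z\le2\delta=\Lambda/4$, this is at most $\Lambda zk/2$ by (4). If $|S\cap O_\sigma|\le\eta k$, it is at most $\eta k\le\Lambda zk/2$. ∎

*Proof of Lemma 4.2.* *Part 1.* Normalization and monotonicity are immediate. For submodularity, we first show that for all $S,S',W,W'$,
$$\Phi(S\cup S',W\cup W')+\Phi(S\cap S',W\cap W')\le\Phi(S,W)+\Phi(S',W').\tag{5}$$
The first two terms of $\Phi$ contribute equally to both sides. Each $\phi_u$ is nonincreasing. It is also submodular, being a concave function of $|\mathrm{gr}(u)\cap W|$. The first property handles the elements in exactly one of $S$ and $S'$, and the second handles those in both. This proves (5).

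If $R_\sigma(S)=k$ or $R_\sigma(S')=k$, the submodular inequality for $S,S'$ follows from monotonicity. Otherwise both sets have size at most $k/\tau$. Let $W,W'$ be allowed minimizers for them.

The set $W\cap W'$ is allowed, so $R_\sigma(S\cap S')\le\Phi(S\cap S',W\cap W')$. The set $W\cup W'$ meets $Z_\sigma$ in at most $2\delta m$ pairs. Either it is allowed, or Claim 4.3 replaces it by the allowed set $(W\cup W')\setminus Z_\sigma$. In both cases $R_\sigma(S\cup S')\le\Phi(S\cup S',W\cup W')$. Now apply (5).

*Part 2.* For allowed $W$, inequality (4) gives
$$\Phi(O_\sigma[T],W)\ge(1+\tau)|T|-k(\delta^2+\Lambda\delta/4)\ge(1+\tau)|T|-\tau^2k\ge|T|.$$
Since also $k\ge|T|$, the claim follows.

*Part 3.* If $|S|>k/\tau$, both values equal $k$. Otherwise $|S\cap O_\sigma|\le\eta k$, and Claim 4.3 shows that $\Phi(S,\cdot)$ has an allowed minimizer. ∎

**Lemma 4.4.** *A set $S$ exposes at most $2^{k/\tau}$ polynomials.*

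*Proof.* We may assume $|S|\le k/\tau$. Suppose $S$ exposes $\sigma$ and $\sigma'$, and $S\cap O_\sigma=S\cap O_{\sigma'}$. Then $\sigma$ and $\sigma'$ agree on more than $\eta k$ lines. These lines contain more than $\eta k\ell/D=\eta m$ points. By the Schwartz–Zippel lemma, distinct members of $\mathcal P$ agree on at most $(d/\ell)m\le\eta m$ points of $P$. So $\sigma=\sigma'$. Thus an exposed polynomial is determined by a subset of $S$. ∎

Call $S$ *acceptable* for a system of constraints if it reaches a $0.632$ fraction of every requirement. Call a line *empty*, *single* or *multiple* according to whether it carries zero, one, or at least two elements of $S$.

**Lemma 4.5.** *Let $S$ be acceptable for the local constraints. Then at most $\tau k$ lines are empty. Moreover, if $S'\subseteq S$ has $j$ elements on multiple lines, then*
$$R_0(S')\le\tau k+\tau|S'|+j.$$

*Proof.* No point lies on $K$ empty lines, since the corresponding local function would be zero. Counting incidences, at most $Km/\ell=Kk/D\le\tau k$ lines are empty.

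Let $W$ be the union of the graphs of the elements of $S$ on single lines. Suppose $W$ contains $K$ pairs with the same point $p$. They come from $K$ distinct single lines through $p$. List these lines in increasing order of their values at $p$. By the Order Lemma, the local function of this tuple is below $0.632$, a contradiction.

Hence $|W|\le Km$, and the first term of $\Phi(S',W)$ is at most $\Lambda Kk=\tau k$. Every element $u\in S$ on a single line has $\phi_u(W)=0$. The bound follows. ∎

**Lemma 4.6.** *Let $\rho<2$ and $\theta\ge0.632$. Suppose that, for every $q$, no set of size at most $\rho k$ is acceptable for $\mathcal J_0$. Then*
$$\chi_{\rho,\theta}(r)\ge\frac{(\kappa\ell)^{h-1}}{h!}\qquad\text{for every } r\ge\ell^hD^K+|\mathcal T|.$$

*Proof.* Repeat local constraints so that the instance has exactly $r$ constraints. Consider a $(\rho,\theta)$-algorithm that makes at most $Q$ queries, and fix its random bits. Run it on $\mathcal J_0$, stopping it if it attempts more than $Q$ queries.

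For each query of a set $S$ to the hidden constraint indexed by $T$, record $S[T]$. Also record the output, if there is one. By Lemma 4.4, the recorded sets expose at most $(Q+1)2^{k/\tau}$ polynomials.

Let $\sigma$ be any other polynomial. By Lemma 4.2, the run on $\mathcal J_\sigma$ receives the same answers and has the same output $S$. There are two cases.

- If $|S|>\rho k$, the algorithm fails because $\mathsf{OPT}\le k$.
- If $|S|\le\rho k$, then $|S|\le k/\tau$, and so $|S\cap O_\sigma|\le\eta k$. No subset of $S$ exposes $\sigma$, so $S$ has the same values in $\mathcal J_\sigma$ as in $\mathcal J_0$. It is therefore not acceptable, and the algorithm fails.

Averaging over the random bits and a uniform $\sigma\in\mathcal P$ gives
$$\frac15\le\frac{(Q+1)2^{k/\tau}}{|\mathcal P|},\qquad\text{where}\quad|\mathcal P|=(n/k)^{\binom{d+h}h/(d+1)}.$$
As $q\to\infty$, the numbers $k$, $\tau$ and $r$ stay fixed. Hence
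$$\chi_{\rho,\theta}(r)\ge\frac{\binom{d+h}h}{d+1}\ge\frac{(d+1)^{h-1}}{h!}\ge\frac{(\kappa\ell)^{h-1}}{h!}.\qquad∎$$

*Proof of Theorem 1.1.* Take $\tau=10^{-3}$ and $\mathcal T=\{\mathcal L\}$. Only one function then depends on $\sigma$.

Suppose $|S|\le1.31k$ and $S$ is acceptable for $\mathcal J_0$. Let $j$ of its elements lie on multiple lines. The number of nonempty lines is at most $|S|-j/2$. By Lemma 4.5 it is at least $(1-\tau)k$. Thus $j\le0.622k$, and the same lemma gives
$$R_0(S)\le(0.001+0.00131+0.622)k<0.632k.$$
This is a contradiction, so Lemma 4.6 applies.

Given a large $r$, let $h=\lceil\sqrt{\log r/\log\log r}\,\rceil$, so that $D=O(h)$. Let $\ell$ be the largest power of two with $\ell^hD^K\le r-1$. Then $\log\ell=\Theta(\sqrt{\log r\log\log r})$, and in particular $\ell\ge D$. Since $(2\ell)^hD^K\ge r$,
$$\chi_{\rho,\theta}(r)\ge\frac{\ell^h}{\ell\,(h/\kappa)^h}\ge\frac r{\ell\,D^K(2h/\kappa)^h}=r\cdot2^{-O(\sqrt{\log r\log\log r})}.\qquad∎$$

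*Proof of Theorem 1.2.* Take $\tau=(2-\rho)/20$ and $h=2$. Let $\mathcal T$ consist of all sets of at least $\tau k$ lines.

Suppose $|S|\le\rho k$ and $S$ is acceptable for $\mathcal J_0$. At most $|S|/2\le(1-10\tau)k$ lines are multiple, and at most $\tau k$ are empty. So the set $T$ of single lines has size at least $9\tau k$ and belongs to $\mathcal T$. By Lemma 4.5,
$$R_0(S[T])\le\tau k+\tau|T|\le\Big(\frac19+\frac1{20}\Big)|T|<0.632\,|T|.$$
This is a contradiction, so Lemma 4.6 applies.

Here $D$ and $\kappa$ depend only on $\rho$, and $|\mathcal T|\le2^k=2^{D\ell}$. Let $\ell$ be the largest power of two with $\ell^2D^K+2^{D\ell}\le r$. For large $r$ we have $\ell\ge D$ and $\ell=\Theta_\rho(\log r)$. Hence $\chi_{\rho,\theta}(r)\ge\kappa\ell/2=\Omega_\rho(\log r)$. ∎

## 5 Matching Algorithms

We now prove Theorem 1.3. Discard constraints with $b_i=0$, and replace each remaining $f_i$ by $\min\{1,f_i/b_i\}$. All requirements are then $1$. Fix an optimal set $O$.

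### 5.1 Algorithm Preliminaries

The first lemma guesses the marginal values of unknown elements instead of the elements themselves.

**Lemma 5.1.** *For each integer $j\ge0$ one can compute a family $\mathcal G_j$ of at most $(2000j+1)^{2rj}$ sets, each of size at most $2j$, in time $(2000j+1)^{2rj}\,\mathrm{poly}(n,r,j)$. For every $X\subseteq N$ with $|X|=j$, some $G\in\mathcal G_j$ satisfies*
$$f_i(G\cup B)\ge\tfrac23\big(f_i(X\cup B)-0.0005\big)\qquad\text{for all } i\in[r]\text{ and }B\subseteq N.$$

*Proof.* Let $\mathcal G_0=\{\emptyset\}$. For $j\ge1$, enumerate all arrays $(y_{i,t})_{i\in[r],\,t\in[2j]}$ of multiples of $1/(2000j)$ in $[0,1]$. For each array, start with $G_0=\emptyset$. In step $t$, find an element $u$ with $f_i(u\mid G_{t-1})\ge y_{i,t}$ for all $i$, and put $G_t=G_{t-1}+u$. The choice is made deterministically from $G_{t-1}$ and $(y_{i,t})_i$. Discard the array if no such element exists. Otherwise add $G_{2j}$ to $\mathcal G_j$.

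Let $x_1,\dots,x_{2j}$ list each element of $X$ twice. Consider the array defined inductively by rounding $f_i(x_t\mid G_{t-1})$ down to obtain $y_{i,t}$. It is not discarded, since $x_t$ is a valid choice in step $t$. Its set $G=G_{2j}$ satisfies
$$f_i(G)\ge\sum_t f_i(x_t\mid G_{t-1})-0.001\ge2f_i(X\mid G)-0.001$$
by submodularity. Consequently
$$f_i(X\cup B)\le f_i(G\cup B)+f_i(X\mid G)\le\tfrac32f_i(G\cup B)+0.0005.\qquad∎$$

The second lemma sets aside a constant fraction of $O$ from which each constraint needs only a few elements. Let $s=\lceil10^6\ln(2r)\rceil$.

**Lemma 5.2.** *There are $X\subseteq O$ with $|X|\le0.96|O|$ and sets $B_1,\dots,B_r\subseteq O\setminus X$, each of size at most $s$, such that $f_i(X\cup B_i)\ge0.949$ for all $i$.*

*Proof.* If $|O|\le s$, take $X=\emptyset$ and $B_i=O$. Otherwise list $O$ as $o_1,o_2,\dots$ and put $\omega_i(o_t)=f_i(o_t\mid\{o_1,\dots,o_{t-1}\})$. These weights sum to $1$. By submodularity, $f_i(Y)\ge\omega_i(Y)$ for every $Y\subseteq O$. Let $H_i$ consist of the elements with $\omega_i(o)>1/s$, so that $|H_i|\le s$.

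Place each element of $O$ in $X$ independently with probability $0.95$. Then $\mathbb E[\omega_i(X\cup H_i)]\ge0.95$ and $\sum_{o\notin H_i}\omega_i(o)^2\le1/s$. Hoeffding's inequality gives
$$\Pr[\omega_i(X\cup H_i)<0.949]\le e^{-2\cdot10^{-6}s},\qquad\Pr\big[|X|>0.96|O|\big]\le e^{-2\cdot10^{-4}|O|}.$$
Each of these $r+1$ probabilities is at most $(2r)^{-2}$, so some $X$ avoids all the events. Take $B_i=H_i\setminus X$. ∎

### 5.2 Algorithm Overview

Let $\epsilon=\min\{0.01,(1-1/e-\theta)/2\}$, and let $M$ be as in Lemma 2.2. The algorithms collect *candidates*, which are sets known to reach $\theta$ in every constraint, and return a smallest one. The first algorithm runs Stages 1 and 2. The second runs all three.

- **Stage 1: Large optimum.** For each $C\in[n]$, run the algorithm of Theorem 2.1. Round any point it returns using Lemma 2.2 with $b_i'=1-1/e-\epsilon$. Keep the result if it reaches $\theta$ in every constraint.
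- **Stage 2: Small optimum.** Compute $\mathcal G=\bigcup_{j\le10M}\mathcal G_j$. Keep each member that reaches $\theta$ in every constraint.
- **Stage 3: Completing by small sets.** Query $f_i(G\cup B)$ for all $i$, all $G\in\mathcal G$ and all $B$ with $|B|\le s$. Keep every union $G\cup B_1\cup\dots\cup B_r$ for which $f_i(G\cup B_i)\ge\theta$ for all $i$. By monotonicity, these unions need no further queries.

### 5.3 Analysis

*Proof of Theorem 1.3.* The size of $\mathcal G$ is bounded in terms of $r$ and $\theta$. So Stages 1 and 2 take time $g(r)n^{O(1)}$, and Stage 3 makes at most $r|\mathcal G|(n+1)^s$ queries.

Suppose $|O|\ge10M$, and consider Stage 1 with $C=|O|$. We may take the failure probability in Theorem 2.1 to be at most $0.1$. When that step succeeds, the rounded set has expected size at most $1.1|O|$. Its size exceeds $1.96|O|$ with probability at most $0.57$. Since $(1-\epsilon)(1-1/e-\epsilon)\ge\theta$, it falls short in some constraint with probability at most $0.01$. Both algorithms therefore succeed with probability greater than $1/5$.

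Now suppose $|O|<10M$. Apply Lemma 5.1 with $X=O$ and $B=\emptyset$. It gives $G\in\mathcal G$ with $|G|\le2|O|$ and $f_i(G)\ge\frac23\cdot0.9995>1-1/e$ for all $i$. This proves the first part.

For the second part, take $X,B_1,\dots,B_r$ from Lemma 5.2, and let $G$ be the set that Lemma 5.1 gives for $X$. Then $f_i(G\cup B_i)\ge\frac23\cdot0.9485>1-1/e$ for all $i$. So Stage 3 keeps $G\cup B_1\cup\dots\cup B_r$, whose size is at most
$$2|X|+|O\setminus X|\le1.96|O|.\qquad∎$$
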